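# Eleven Directions Suffice: Separation Power of Orthogonally Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden features of an equivariant network can be indexed by any coset space $G/H$, and smaller subgroups $H$ give more separation power. The regular representation is at the top of this hierarchy and is universal, but very large. For graphs, no fixed level of the hierarchy matches it. We prove that the orthogonal group behaves in the opposite way. In every dimension $d$, networks whose features are functions of eleven orthonormal vectors separate all signals on the sphere up to $O(d)$, and approximate every continuous equivariant map. For inputs of order $p$, such as arbitrary $p$-tensors, $11p$ vectors suffice and $p$ can be necessary. The input need not be generic, and any continuous non-polynomial activation may be used. The proof rests on a new theorem about real polynomials. Given any family of polynomials on a Euclidean space, close the span of nine generic vectors under their gradients. Then the reflection in the resulting subspace is a symmetry of the whole family.

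## 1 Introduction

An invariant model must identify inputs in the same orbit. If it identifies other pairs too, there are invariant targets that it cannot approximate. A central problem in the theory of equivariant networks is therefore to find small architectures that separate all orbits.

Pacini et al. (2025) showed that the type of the hidden representation is the decisive choice. Width and the choice of non-polynomial activation have no effect on separation, and depth eventually stops helping. The spaces of functions on $G/H$, on the other hand, form a hierarchy ordered by the subgroups $H$, with the regular representation at the top. Their theorem gives inclusions between levels. It does not say how far one must climb.

For graphs, the answer is known to be unfavorable. The level $S_n/S_{n-k}$ consists of functions of $k$ distinct nodes, and no fixed $k$ separates all graphs (Cai et al., 1992; Geerts, 2020). The corresponding level for the orthogonal group, $O(d)/O(d-k)$, consists of functions of $k$ orthonormal vectors. High-dimensional orthogonal symmetry arises, for example, in learning from tensors and moments (Kunisky et al., 2024). Deciding whether two tensors are congruent is at least as hard as graph isomorphism, so one might expect an infinite hierarchy here too.

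We show that this hierarchy collapses at a level independent of $d$. The input is first read as a family of polynomials. Starting from a few vectors, a network produces new ones by evaluating gradients (Section 5.1). This process can become trapped in a proper subspace. The core of the paper is that, with nine starting vectors, only a true symmetry of the input can trap it (Section 5.2). Inner products and traces then determine the input (Section 5.3), and universality follows (Sections 5.4 and 5.5). Section 6 applies the results to spherical and Clebsch–Gordan networks.

Complete proofs are in the Appendix.

**Contributions.** **(i)** We prove that the gradient closure of nine generic vectors is the fixed space of a symmetry, for any family of polynomials in any dimension (Theorem 1). **(ii)** We deduce a complete description of polynomials up to congruence that uses only vector and matrix features (Theorem 2). **(iii)** We prove that networks on $11p$-frames are universal for inputs of order $p$, in every dimension (Theorem 3). The dependence on $p$ is optimal up to the constant (Proposition 1). **(iv)** We extend universality to subgroups, including the unitary and compact symplectic groups (Corollary 1).

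## 2 Related Work

Networks on homogeneous spaces of compact groups were formalized by Kondor & Trivedi (2018). Regular hidden representations give universality (Ravanbakhsh, 2020; Kumagai & Sannai, 2020). For finite groups and other permutation representations, Pacini et al. (2025) characterize separation, and Pacini et al. (2026) prove universality relative to separation. For point clouds in $\mathbb R^3$, Dym & Maron (2021) prove universality of tensor field networks, and Gasteiger et al. (2021) show that features on the sphere suffice. Hordan et al. (2026) study degree bounds for separating point clouds. In general dimension, known results either concern inputs that are lists of vectors (Villar et al., 2021) or let the order of the features grow with $d$ (Delle Rose et al., 2023). We know of no earlier bound on the level of the hierarchy that holds for all signals or tensors and is independent of $d$.

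Theorem 1 has antecedents in Lie theory and geometry. Kuranishi (1951) showed that two elements generate a semisimple Lie algebra. Our closed subspaces resemble the generalized sections of Gorodski et al. (2004), but no group action is given in advance. Polynomials can imitate a symmetry that they do not have, as in the examples of Ferus et al. (1981) and the Laplacian algebras of Mendes & Radeschi (2020). Thorbergsson (1991) and Olmos (1993) exclude this for irreducible isoparametric submanifolds of codimension at least three. We borrow from Olmos the idea of extracting symmetries from holonomy. That large generic stabilizers force classical groups is a known principle (see Wilking, 2006). Our version, Lemma 1, uses the trace inequality and the table of Andreev et al. (1967). Random input vectors are the analogue of random node initialization (Abboud et al., 2021).

## 3 The Relevance of the Subgroup Hierarchy

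For a family $\mathcal N$ of functions, let $\rho(\mathcal N)$ be the set of input pairs on which every member of $\mathcal N$ agrees. Limits of members of $\mathcal N$ agree on these pairs too. Hence an invariant family can be universal only if $\rho(\mathcal N)$ is the orbit relation.

Write $\mathcal N^k$ for the invariant networks with hidden features on $O(d)/O(d-k)$. A function of $k$ vectors is also a function of $k+1$ vectors, and averaging over the last vector recovers it. As in Theorem 5 of Pacini et al. (2025), this gives
$$\rho(\mathcal N^0)\supseteq\rho(\mathcal N^1)\supseteq\cdots\supseteq\rho(\mathcal N^d). \tag{1}$$
At the last level, a feature is a function of $d(d-1)/2$ real variables. At level $k$ it is a function of at most $kd$ variables. We ask where (1) reaches the orbit relation.

## 4 Preliminaries

### 4.1 Groups and Frames

For $0\le k\le d$, the space of *$k$-frames* is
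$$\mathrm{St}_k=\{Q\in\mathbb R^{d\times k}: Q^\top Q=I\}\cong O(d)/O(d-k).$$
Thus $\mathrm{St}_0$ is a point, $\mathrm{St}_1$ is the sphere and $\mathrm{St}_d=O(d)$. The group acts on functions by $(hu)(Q)=u(h^{-1}Q)$. The space $C(\mathrm{St}_k)$ carries the supremum norm, and matrix spaces carry the Frobenius inner product.

**Definition 1 (Order of an input space).** An *input space* is a real Banach space $\mathcal X$ with a continuous linear action of $O(d)$. It has *order $p\geq 1$* if there are countably many bounded equivariant linear maps $\alpha\mapsto\alpha_j$, each into a space of homogeneous polynomials of fixed degree on $\mathbb R^{d\times p}$, whose common kernel is zero.

**Example 1 (Signals).** Continuous or square-integrable signals on $\mathrm{St}_p$ have order $p$. Take $\alpha_j(Y)=\int\alpha(Q)\langle Q,Y\rangle^j\,dQ$ for $j\ge0$, channel by channel. These moments determine $\alpha$ because polynomials are dense. In the same way, signals on a ball in $\mathbb R^d$ have order one.

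**Example 2 (Tensors).** The space $(\mathbb R^d)^{\otimes p}$ has order $p$, since a tensor is a multilinear polynomial in $p$ vectors. Symmetric tensors of *any* degree have order one.

### 4.2 Equivariant Neural Networks

Fix a continuous non-polynomial function $\sigma:\mathbb R\to\mathbb R$, applied point-wise.

**Definition 2 (Networks on $k$-frames).** A *network on $k$-frames* with output on $\mathrm{St}_q$ is a composition
$$\phi^L\circ\sigma\circ\cdots\circ\sigma\circ\phi^1:\mathcal X\to C(\mathrm{St}_q),\qquad L\ge2,$$
where the $\phi^i$ are continuous equivariant affine maps and every hidden space has the form $C(\mathrm{St}_k)^m$. Depth and numbers of channels are arbitrary. The networks with $q=0$ form the family $\mathcal N^k$.

## 5 Main Results

Sections 5.1–5.3 concern a finite-dimensional Euclidean space $V$ and a family $\mathcal F$ of real polynomials on it. We write $H_f(v)$ for the Hessian of $f$ at $v$. Networks return in Section 5.4.

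### 5.1 The Gradient Closure

Call a subspace $W\subseteq V$ *closed* if $\nabla f(W)\subseteq W$ for all $f\in\mathcal F$. For $X=(x_1,\dots,x_9)\in V^9$, let $W(X)$ be the smallest closed subspace containing the $x_i$.

A *term* is an expression built from $x_1,\dots,x_9$ by rational linear combinations and the maps $\nabla f$. The values of the terms at $X$ are dense in $W(X)$. Call $X$ *generic* if $\dim W(X)$ is as large as possible. Terms are polynomial maps, so the generic tuples form an open dense set, on which $W(X)$ varies smoothly. Genericity restricts only the auxiliary vectors, and $\mathcal F$ is arbitrary.

If $W$ is closed and $w\in W$, then $H_f(w)$ preserves $W$. Being symmetric, it also preserves $T=W^\perp$. A *derivation* of $W$ is a linear map $D:W\to T$ such that
$$D\,\nabla f(w)=H_f(w)\,Dw\qquad\text{for all } f\in\mathcal F,\ w\in W. \tag{2}$$
This is the first-order condition for $W$ to stay closed when tilted in the direction $D$. Let $\mathcal D(W)$ be the space of derivations. We extend $D$ by zero on $T$ and put $\widehat D=D-D^\top$, a skew-symmetric operator on $V$.

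### 5.2 The Nine Vector Theorem

**Theorem 1.** *Let $X\in V^9$ be generic, and put $W=W(X)$ and $T=W^\perp$.*

1. *The map $D\mapsto(Dx_1,\dots,Dx_9)$ is an isomorphism from $\mathcal D(W)$ to $T^9$.*
2. *For every $D\in\mathcal D(W)$, the rotation $\exp\widehat D$ preserves every $f\in\mathcal F$.*
3. *The reflection equal to $I$ on $W$ and $-I$ on $T$ preserves every $f\in\mathcal F$.*

*In particular, if $\mathcal F$ has only finitely many orthogonal symmetries, then $W=V$.*

*Proof outline.* Moving $X$ produces derivations with prescribed values at nine points. Two derivations give an infinitesimal symmetry $D^\top D'-D'^\top D$ of the restriction of $\mathcal F$ to $W$. If $T\neq0$, some of these symmetries fix seven general vectors, which forces classical matrix groups to act on $W$. A dimension count with the two remaining vectors transfers this matrix structure to $T$. Finally, the structure stays constant as $W$ moves, and so yields symmetries of all of $V$. ∎

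Several vectors are needed. For $f(x)=\operatorname{tr}x^3$ on symmetric $3\times3$ matrices, one general matrix generates the matrices that are diagonal in its eigenbasis. The corresponding reflection changes the sign of the monomial $x_{12}x_{23}x_{13}$, so it does not preserve $f$.

### 5.3 The Characterization of Congruence

The *descriptors* of $(\mathcal F,X)$ are the numbers
$$f(0),\qquad\langle\varphi(X),\psi(X)\rangle,\qquad\operatorname{tr}\big(H_{f_1}(\varphi_1(X))\cdots H_{f_n}(\varphi_n(X))\big), \tag{3}$$
where $f,f_i$ range over $\mathcal F$ and $\varphi,\psi,\varphi_i$ range over terms.

**Theorem 2.** *Let $\mathcal F=(f_j)$ and $\mathcal F'=(f'_j)$ be families of polynomials on $V$ with the same index set. Let $X$ be generic for $\mathcal F$ and $X'$ generic for $\mathcal F'$. The descriptors of $(\mathcal F,X)$ and $(\mathcal F',X')$ agree if and only if some $g\in O(V)$ satisfies $gX=X'$ and $f_j'\circ g=f_j$ for all $j$.*

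*Proof outline.* The descriptors determine the polynomials and their Hessians at points of $W$, hence also the derivations. By Theorem 1, the derivations carry the values on $W$ to an open subset of $V$. ∎

### 5.4 The Role of Representation Type

We can now state the main result.

**Theorem 3.** *Let $\mathcal X$ have order $p$, let $0\le q\le\min(p,d)$, and let*
$$\min(11p,d)\le k\le d.$$
*Every continuous equivariant map $\mathcal X\to C(\mathrm{St}_q)$ can be approximated by networks on $k$-frames, uniformly on any compact set. Moreover, $\rho(\mathcal N^k)$ is the orbit relation of $O(d)$.*

*Proof outline.* Networks on $k$-frames can multiply polynomials in eleven variables from $\mathbb R^{d\times p}$ and apply equivariant linear operators to them. Nine variables hold $X$. The other two are used to compute the descriptors. Averaging over $X$ gives features that separate orbits, by Theorem 2, and the Stone–Weierstrass theorem finishes the proof. ∎

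Thus the chain (1) is constant from level $11p$ onward, however large $d$ is. Linear growth in $p$ cannot be avoided.

**Proposition 1.** *If $k<p\le d$, every network on $k$-frames is constant on the input space $\Lambda^p\mathbb R^d$, which has order $p$.*

### 5.5 The Role of the Group

Many subgroups of $O(d)$ are defined by preserving a tensor. That tensor can enter the network as a bias.

**Corollary 1.** *Let $\mathcal X,p,q,k$ be as in Theorem 3, and let $G\le O(d)$ be the stabilizer of an element of some input space of order $p$. Networks on $k$-frames with $G$-equivariant layers approximate every continuous $G$-equivariant map $\mathcal X\to C(\mathrm{St}_q)$, uniformly on any compact set.*

The group $U(n)\le O(2n)$ is the stabilizer of a 2-form, and $Sp(n)\le O(4n)$ is the stabilizer of three 2-forms. For both, 22-frames suffice for signals on the sphere in all dimensions $d\ge22$.

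## 6 Implications on Practical Models

### 6.1 Spherical Convolutional Networks

Spherical CNNs either lift the signal to the whole group (Cohen et al., 2018) or keep it on the sphere (Esteves et al., 2018). For $O(d)$ these are the levels $k=d$ and $k=1$. By Theorem 3, it is always enough to attach at most ten tangent directions to each point. The proof uses only channel mixing and convolutions with polynomial kernels.

### 6.2 Clebsch–Gordan and Tensor Networks

Networks built from equivariant linear maps and tensor products cannot be universal in all dimensions if their tensors have a bounded number of indices. To see this, encode a graph by its adjacency matrix together with the cubic $\sum_iv_i^3$, whose stabilizer is $S_d$. Congruence of the encodings is then graph isomorphism. On these inputs such a network is no stronger than an invariant graph network of bounded order, so the examples of Cai et al. (1992) apply.

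The proof of Theorem 3 shows that a different truncation loses nothing. It uses only products of polynomials in $11p$ vectors and equivariant linear maps between them. The irreducible types that occur have Young diagrams with at most $11p$ rows. So the rows must be allowed to be long, but their number can be bounded.

With random vectors, the hidden features can be limited to vectors and matrices.

**Corollary 2.** *For a symmetric tensor $\alpha$ on $\mathbb R^d$, let $\mathcal F$ consist of the polynomial $\alpha(v,\dots,v)$. Draw $x_1,\dots,x_9$ independently and uniformly from the unit ball. Among symmetric tensors of a given degree, the expectations of products of descriptors separate all $O(d)$-orbits.*

## 7 Limitations

We have not optimized the constants nine and eleven, and Theorem 3 improves on the regular representation only when $d>11p$. We give no bounds on depth, width, polynomial degree, or the number of samples needed in Corollary 2. In particular, the results do not give an efficient congruence test. Finally, reflections matter. If $2k<d$, any two $k$-frames are fixed by a common reflection, so an $SO(d)$-invariant kernel on $k$-frames is $O(d)$-invariant. Such convolutions cannot tell a spherical signal from its mirror image.

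## 8 Conclusions

The subgroup hierarchy is infinite for permutations of nodes, but it collapses for orthogonal transformations. The level at which it reaches full separation power is bounded in terms of the order of the input alone. The reason is a rigidity property of real polynomials: whatever nine generic vectors and the gradient maps fail to reach is accounted for by a symmetry.

## References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- E. Andreev, È. Vinberg, A. Elashvili. Orbits of greatest dimension in semi-simple linear Lie groups. *Funct. Anal. Appl.* 1, 1967.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- T. Cohen, M. Geiger, J. Köhler, M. Welling. Spherical CNNs. *ICLR*, 2018.
- V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 2023.
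- N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. *ICLR*, 2021.
- C. Esteves, C. Allen-Blanchette, A. Makadia, K. Daniilidis. Learning SO(3) equivariant representations with spherical CNNs. *ECCV*, 2018.
- D. Ferus, H. Karcher, H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.* 177, 1981.
- J. Gasteiger, F. Becker, S. Günnemann. GemNet: universal directional graph neural networks for molecules. *NeurIPS*, 2021.
- F. Geerts. The expressive power of $k$th-order invariant graph networks. arXiv:2007.12035, 2020.
- C. Gorodski, C. Olmos, R. Tojeiro. Copolarity of isometric actions. *Trans. AMS* 356, 2004.
- S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
- R. Kondor, S. Trivedi. On the generalization of equivariance and convolution in neural networks to the action of compact groups. *ICML*, 2018.
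- W. Kumagai, A. Sannai. Universal approximation theorem for equivariant maps by group CNNs. arXiv preprint, 2020.
- D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.
- M. Kuranishi. On everywhere dense imbedding of free groups in Lie groups. *Nagoya Math. J.* 2, 1951.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- R. Mendes, M. Radeschi. Laplacian algebras, manifold submetries and the Inverse Invariant Theory Problem. *GAFA* 30, 2020.
- C. Olmos. Isoparametric submanifolds and their homogeneous structures. *J. Differential Geom.* 38, 1993.
- M. Pacini, X. Dong, B. Lepri, G. Santin. Separation power of equivariant neural networks. *ICLR*, 2025.
- M. Pacini, M. Petrache, B. Lepri, S. Trivedi, R. Walters. On universality of deep equivariant networks. *ICLR*, 2026.
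- C. Procesi. The invariant theory of $n\times n$ matrices. *Adv. Math.* 19, 1976.
- S. Ravanbakhsh. Universal equivariant multilayer perceptrons. *ICML*, 2020.
- G. Thorbergsson. Isoparametric foliations and their buildings. *Ann. of Math.* 133, 1991.
- S. Villar, D. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal. *NeurIPS*, 2021.
- B. Wilking. Positively curved manifolds with symmetry. *Ann. of Math.* 163, 2006.

# Appendix

## A Preliminaries

### A.1 Cited Results

The *index* of a real representation $U$ of a compact simple Lie algebra $\mathfrak g$ is the number $\iota\ge0$ with $\operatorname{tr}_U(\xi^2)=\iota\operatorname{tr}_{\mathfrak g}((\operatorname{ad}\xi)^2)$ for all $\xi\in\mathfrak g$. It is additive over direct sums.

**Fact 1** (Andreev et al., 1967). *The non-trivial irreducible real representations of index at most $1/7$ are the following standard representations.*

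| Algebra | Space | Index | Range |
|---|---|---|---|
| $\mathfrak{so}(m)$ | $\mathbb R^m$ | $1/(m-2)$ | $m\ge9$ |
| $\mathfrak{su}(m)$ | $\mathbb C^m$ | $1/m$ | $m\ge7$ |
| $\mathfrak{sp}(m)$ | $\mathbb H^m$ | $1/(m+1)$ | $m\ge6$ |

This follows by complexification from their table of irreducible complex representations of index below one. Every entry of that table, except the standard representations of the classical algebras and their duals, has index at least $1/6$.

**Fact 2** (Procesi, 1976). *Two equally indexed families of real symmetric matrices of the same size are simultaneously orthogonally conjugate if all corresponding products have equal traces.* The infinite case follows from the finite case by compactness of the orthogonal group.

**Fact 3** (Leshno et al., 1993). *Finite sums $\sum_i c_i\sigma(a_it+b_i)$ are dense in the continuous functions on any compact interval.*

### A.2 Compact Linear Groups

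A property holds for *general* points of a vector space if it holds outside the zero set of a non-zero polynomial.

Let $W$ be a Euclidean space and $N\le O(W)$ a closed subgroup. Its Lie algebra $\mathfrak n$ is the sum of its center and its simple ideals. Call a simple ideal *small* if its index on $W$ is at most $1/7$, and *large* otherwise. Let $\mathfrak g_1,\dots,\mathfrak g_n$ be the small ideals, and let $U_s$ be the orthogonal complement of the vectors annihilated by $\mathfrak g_s$. Each $U_s$ is $\mathfrak n$-invariant.

By Fact 1, $U_s$ is isometric to a matrix space $\mathbb K_s^{m_s\times\nu_s}$, where $\mathbb K_s\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $\mathfrak g_s$ acts by left multiplication. Additivity of the index gives $7\nu_s\le m_s+1$. In particular, $2\nu_s\le m_s$ and $m_s-\nu_s\ge2$. The operators on $U_s$ commuting with $\mathfrak g_s$ are the right multiplications by $\nu_s\times\nu_s$ matrices over $\mathbb K_s$.

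The $U_s$ are mutually orthogonal. Their projections commute, so it is enough to exclude $U_s\cap U_t\neq0$ for $s\ne t$. In that case $\mathfrak g_t$ would act non-trivially on the row space $\mathbb K_s^{\nu_s}$, giving $\nu_s\dim\mathbb K_s\ge m_t\dim\mathbb K_t$. The same would hold with $s$ and $t$ exchanged. This contradicts $\nu_s<m_s$ and $\nu_t<m_t$. We therefore have an $\mathfrak n$-invariant orthogonal decomposition
$$W=W_0\oplus U_1\oplus\cdots\oplus U_n.$$

Let $N_1\le N$ be the connected subgroup with Lie algebra $\bigoplus_s\mathfrak g_s$. Its fixed space is $W_0$. Let $\mathcal R$ be the algebra of operators on $W$ that commute with $N_1$ and vanish on $W_0$. It consists of the right multiplications on the blocks $U_s$, and is closed under transposition. Call $w\in W$ *regular* if each block $w_s$ has rank $\nu_s$, or equivalently if $r\mapsto rw$ is injective on $\mathcal R$. General vectors are regular. The objects $N_1$, $W_0$ and $\mathcal R$ depend only on $N$.

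**Lemma 1.** *For general $(y_1,\dots,y_7)\in W^7$, every $\xi\in\mathfrak n$ that annihilates all the $y_i$ also annihilates $W_0$ and all the spaces $\mathcal Ry_i$.*

*Proof.* Write $\xi=\xi_1+\xi_2+\xi_3$, with $\xi_1$ in the sum of the small ideals, $\xi_2$ in the sum $\mathfrak l$ of the large ideals, and $\xi_3$ in the center $\mathfrak c$.

Fix a block $U_s$, and for the moment let $y_i$ denote components in this block. There $\xi$ acts by $y\mapsto ay+yb$, where $a$ and $b$ are skew-Hermitian and $b$ represents $\xi_2+\xi_3$. Then
$$0=y_i^*(ay_j+y_jb)+(ay_i+y_ib)^*y_j=(y_i^*y_j)\,b-b\,(y_i^*y_j).$$
For general tuples, the matrices $y_i^*y_j$ generate all $\nu_s\times\nu_s$ matrices over $\mathbb K_s$ as a real algebra. Indeed, this condition is Zariski open. It can be met because the six matrices $y_1^*y_j$, $j\ge2$, can be prescribed freely, and a diagonal matrix unit, a cyclic shift and at most two imaginary units generate the algebra.

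Hence $b$ is central. It follows that $\xi$ commutes with $\mathcal R$, so it annihilates each $\mathcal Ry_i$. It also follows that the action of $\xi_2$ on $W_0^\perp$ commutes with that of $\mathfrak l$. The image of $\mathfrak l$ is semisimple, so $\xi_2$ acts as zero on $W_0^\perp$. Consequently, every large ideal $\mathfrak g$ in which $\xi_2$ has a non-zero component $\xi_{\mathfrak g}$ acts trivially on $W_0^\perp$, and has index $\iota_{\mathfrak g}>1/7$ on $W_0$.

Let $Y\in W_0^7$ be the projection of the original tuple, and put $\xi'=\xi_2+\xi_3$. Then $\xi'Y=0$. For general tuples, the map $\zeta\mapsto\zeta Y$ on $\mathfrak l\oplus\mathfrak c$ has the largest possible rank. Its image then contains $\xi'v$ for every $v\in W_0^7$, since otherwise the rank at $Y+\varepsilon v$ would be larger for small $\varepsilon\ne0$. The map also intertwines $\operatorname{ad}\xi'$ with $\xi'$.

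So the non-zero eigenvalues of $\xi'$ on $W_0^7$, counted with multiplicity, occur among those of $\operatorname{ad}\xi'$. All are imaginary. Put $\kappa_{\mathfrak g}=|\operatorname{tr}(\operatorname{ad}\xi_{\mathfrak g})^2|$. The center and the simple ideals are mutually orthogonal for any trace form, so summing squared moduli gives
$$7\,|\operatorname{tr}_{W_0}\xi_3^2|+\sum_{\mathfrak g}7\iota_{\mathfrak g}\kappa_{\mathfrak g}\le\sum_{\mathfrak g}\kappa_{\mathfrak g}.$$
Since $7\iota_{\mathfrak g}>1$ whenever $\xi_{\mathfrak g}\neq0$, we get $\xi_2=0$ and $\xi_3W_0=0$. Finally, $\xi_1W_0=0$ by definition. ∎

**Lemma 2.** *Let $f$ be an $N$-invariant polynomial on $W$. For regular $w$, there is a unique $S_f(w)\in\mathcal R$ with*
$$\nabla f(w)\in W_0+S_f(w)\,w.$$
*The operator $S_f(w)$ is symmetric, continuous in $w$, and constant on $N_1$-orbits.*

*Proof.* The stabilizer of $w$ in $N_1$ fixes $\nabla f(w)$. It contains the classical group of the orthogonal complement of the columns of $w_s$. This group fixes no non-zero vector of that complement, because $m_s-\nu_s\ge2$. Hence the $U_s$-component of $\nabla f(w)$ is $w_sb_s$, for a unique matrix $b_s$ that depends continuously on $w$. This defines $S_f(w)$. Uniqueness and equivariance of the gradient give constancy on orbits.

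Invariance of $f$ gives $\langle\zeta w_s,w_sb_s\rangle=0$ for all $\zeta\in\mathfrak g_s$. So the skew-Hermitian matrix $w_s(b_s-b_s^*)w_s^*$ is orthogonal to $\mathfrak g_s$, and is therefore scalar. Its rank is below $m_s$, so it is zero. Thus $b_s=b_s^*$. ∎

## B Main Results

### B.1 The Nine Vector Theorem

*Proof of Theorem 1.* We may assume $T\ne0$.

**Step 1: moving the subspace.** Let $X(s)$ be a smooth curve of generic tuples with $X(0)=X$. Put $W(s)=W(X(s))$ and $T(s)=W(s)^\perp$, and let $\Pi(s)$ be the orthogonal projection onto $W(s)$. The *velocity* $D_s=\dot\Pi\,\Pi$ maps $W(s)$ into $T(s)$. Define $g(s)\in O(V)$ by
$$\dot g=\widehat{D_s}\,g,\qquad g(0)=I.$$
Since $\dot\Pi=[\widehat{D_s},\Pi]$, the map $g(s)$ carries $W$ to $W(s)$ and $T$ to $T(s)$.

For $w\in W$, closedness gives $(I-\Pi)\nabla f(gw)=0$. Differentiating yields $D_s\nabla f(gw)=H_f(gw)D_sgw$, so $D_s\in\mathcal D(W(s))$. Also $\frac{d}{ds}f(gw)=\langle\nabla f(gw),D_sgw\rangle=0$, so
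$$f(g(s)w)=f(w)\qquad(w\in W). \tag{4}$$
For $t,t'\in T$ we have
$$\frac{d}{ds}\langle H_f(gw)\,gt,\,gt'\rangle=d^3f(gw)[D_sgw,\,gt,\,gt']. \tag{5}$$
The two other terms of the derivative vanish, because $\widehat{D_s}$ maps $T(s)$ into $W(s)$ and $H_f(gw)$ preserves both spaces.

Now take $x_i(s)=x_i+su_i$ with arbitrary $u_i\in T$. Differentiating $\Pi(s)x_i(s)=x_i(s)$ gives $D_0x_i=u_i$. So evaluation at $X$ maps $\mathcal D(W)$ onto $T^9$. By (2), the kernel of a derivation in $W$ is a closed subspace, so a derivation that vanishes at $X$ is zero. This proves part 1.

It follows that every derivation is the initial velocity of a curve. Since bijectivity is the non-vanishing of a determinant, it also follows that evaluation at a general tuple in $W^9$ is an isomorphism $\mathcal D(W)\to T^9$.

**Step 2: symmetries inside $W$.** Let $N\le O(W)$ be the group preserving the restrictions $f|_W$ for all $f\in\mathcal F$. We use the notation of Appendix A.2 for this group. For $D,D'\in\mathcal D(W)$, equation (2) gives
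$$\langle\nabla f(w),(D^\top D'-D'^\top D)w\rangle=\langle H_f(w)Dw,D'w\rangle-\langle H_f(w)D'w,Dw\rangle=0.$$
Hence
$$D^\top D'-D'^\top D\in\mathfrak n. \tag{6}$$

**Step 3: a dimension count.** Take a general tuple $(y_1,\dots,y_9)\in W^9$. Then evaluation at it is bijective, and Lemma 1 applies to any seven of its entries. Let $\mathcal E$ be the space of derivations that vanish at $y_1,\dots,y_7$. Evaluation at $(y_8,y_9)$ identifies $\mathcal E$ with $T^2$.

Let $v\in W_0+\sum_{i\le7}\mathcal Ry_i$ and put $T_0=\{Dv:D\in\mathcal E\}$. For $D,D'\in\mathcal E$, the operator (6) annihilates $y_1,\dots,y_7$. By Lemma 1 it annihilates $v$, that is,
$$D^\top D'v=D'^\top Dv.$$
So if $D'\in\mathcal E$ satisfies $D'v=0$, its image is orthogonal to $T_0$. Such $D'$ form a space of dimension $2\dim T-\dim T_0$, which evaluation embeds in $(T\cap T_0^\perp)^2$. Therefore
$$2\dim T-\dim T_0\le2\dim T-2\dim T_0,$$
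and $T_0=0$. The same argument applies to any seven entries.

Every derivation $D$ is a sum $D_1+\dots+D_9$, where $D_i$ agrees with $D$ at $y_i$ and vanishes at the other eight entries. Applying the above to each summand gives two conclusions.

- Every derivation annihilates $W_0$.
- For general $y\in W$, every derivation with $Dy=0$ annihilates $\mathcal Ry$.

For the second conclusion, complete $y=y_1$ to a general tuple and note that $D_1=0$.

**Step 4: derivations are $\mathcal R$-linear.** For general $y$, the map $D\mapsto Dy$ is onto $T$. By Step 3, for each $r\in\mathcal R$ there is then a unique operator $\pi_y(r)$ on $T$ with $D(ry)=\pi_y(r)Dy$ for all derivations $D$. For a general pair $(y,y')$,
$$\pi_{y+y'}(r)(Dy+Dy')=\pi_y(r)Dy+\pi_{y'}(r)Dy',$$
and $(Dy,Dy')$ ranges over $T^2$. So $\pi_y=\pi_{y+y'}=\pi_{y'}$. Fix a general $y$ and put $\pi=\pi_y$. Since general $y'$ are dense, we get
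$$Dr=\pi(r)D\qquad(r\in\mathcal R,\ D\in\mathcal D(W)). \tag{7}$$
The images of the derivations span $T$, so $\pi$ is an algebra homomorphism. It sends the unit of $\mathcal R$, the projection onto $W\cap W_0^\perp$, to the identity, because derivations annihilate $W_0$.

For regular $w$, equation (2) and Lemma 2 give $H_f(w)Dw=DS_f(w)w=\pi(S_f(w))Dw$. Hence
$$H_f(w)|_T=\pi(S_f(w)), \tag{8}$$
first for general $w$, and then for all regular $w$ by continuity. In particular, $H_f(w)|_T$ is constant on $N_1$-orbits of regular vectors.

Conversely, let $D:W\to T$ be any linear map with $DW_0=0$ and $Dr=\pi(r)D$ for all $r\in\mathcal R$. By (8), it satisfies (2) at regular vectors, hence everywhere. So it is a derivation.

**Step 5: third derivatives vanish on $T$.** Steps 2–4 apply at every generic tuple, so they apply to each $W(s)$ along a curve. By (4), the isometry $g(s):W\to W(s)$ preserves the restrictions of all $f\in\mathcal F$. It therefore carries $N$, $N_1$, $W_0$, $\mathcal R$ and $S_f$ to the corresponding objects of $W(s)$.

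Let $w\in W$ be regular and let $u\in T$. Since $2\nu_j\le m_j$ for every block $U_j$, there is $w'\in N_1w$ such that, in each block, the columns of $w'$ are orthogonal to those of $w$. Define $D(rw)=\pi(r)u$ for $r\in\mathcal R$, and let $D$ vanish on the orthogonal complement of $\mathcal Rw$ in $W$. This complement is $\mathcal R$-invariant and contains $W_0$ and $w'$. By Step 4, $D$ is a derivation, with $Dw=u$ and $Dw'=0$.

Take a curve with initial velocity $D$. The regular vectors $g(s)w$ and $g(s)w'$ lie in one orbit of the group $N_1$ of $W(s)$. So their Hessians agree on $T(s)$. Differentiating this equality at $s=0$ by means of (5) gives
$$d^3f(w)[u,t,t']=d^3f(w')[0,t,t']=0\qquad(u,t,t'\in T). \tag{9}$$
This too holds at every generic tuple.

**Step 6: the structure does not move.** For regular $w\in W$, define a symmetric operator on $V=W\oplus T$ by
$$A_f(w)=S_f(w)\oplus H_f(w)|_T.$$
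By (7) and (8), it commutes with every derivation $D$. By symmetry, it also commutes with $\widehat D$.

Take any curve as in Step 1, and let $A(s)$ be the operator defined in the same way from $W(s)$ and $g(s)w$. By (9), the right side of (5) is zero. Together with the transport of $S_f$, this gives $A(s)=g(s)A_f(w)g(s)^{-1}$. Therefore
$$\dot A=[\widehat{D_s},A(s)]=0.$$
Likewise, $\widehat{D_s}$ annihilates $g(s)W_0$ by Step 3, so $g(s)$ fixes $W_0$ point-wise. Lemma 2 for $W(s)$ now gives
$$\nabla f(v)\in W_0+A_f(w)\,v\qquad\text{for } v=g(s)w.$$

Let $D$ be any derivation of the original space $W$. The skew operator $\widehat D$ annihilates $W_0$, so its image is orthogonal to $W_0$. The operator $A_f(w)\widehat D$ is skew as well. Hence
$$\langle\nabla f(v),\widehat Dv\rangle=0. \tag{10}$$
Regular vectors are dense, so (10) holds on all of $W(s)$, and in particular at $x_1(s)$. The curve was arbitrary, so (10) holds in a neighborhood of $x_1$ in $V$. As a polynomial identity, it then holds everywhere. This proves part 2.

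**Step 7: the reflection.** By part 1, the map $(w,D)\mapsto\exp(\widehat D)w$ has surjective differential at $(x_1,0)$. So its image $\mathcal O$ contains an open subset of $V$. Let $R$ be the reflection in part 3. Then $R\exp(\widehat D)w=\exp(-\widehat D)w$. By part 2, $f\circ R=f$ on $\mathcal O$, and hence on $V$.

Finally, if $T\ne0$, parts 1 and 2 give infinitely many symmetries. ∎

### B.2 The Characterization of Congruence

*Proof of Theorem 2.* Descriptors are invariant under simultaneous orthogonal transformations of $\mathcal F$ and $X$, which gives one direction. Suppose that the descriptors agree. Let $W,W'$ be the two gradient closures, with orthogonal complements $T,T'$.

Because the inner products agree, there is a linear isometry $g:W\to W'$ sending the value of each term for $(\mathcal F,X)$ to its value for $(\mathcal F',X')$. In particular, $gX=X'$. We have $\nabla f_j'(gw)=g\nabla f_j(w)$ at values of terms, hence on all of $W$. Since $f_j(0)=f_j'(0)$, it follows that $f_j'\circ g=f_j$ on $W$.

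So the Hessian blocks on $W$ and $W'$ correspond under $g$. Subtracting their contribution from the traces in (3), we see that corresponding products of the blocks on $T$ and $T'$ have equal traces. By Fact 2 and density of the values of terms, $g$ extends to an element of $O(V)$ with
$$H_{f_j'}(gw)\,g=g\,H_{f_j}(w)\qquad(w\in W).$$
By (2), $gDg^{-1}\in\mathcal D(W')$ for every $D\in\mathcal D(W)$. Theorem 1, applied to both families, gives
$$f_j'\big(g\exp(\widehat D)w\big)=f_j'\big(\exp(g\widehat Dg^{-1})\,gw\big)=f_j'(gw)=f_j(w)=f_j\big(\exp(\widehat D)w\big).$$
Thus $f_j'\circ g=f_j$ on the set $\mathcal O$ of Step 7, and hence on $V$. ∎

### B.3 The Role of Representation Type

Put $V=\mathbb R^{d\times p}$, and regard $\mathrm{St}_q$ as a subset of $V$ by adding zero columns. Write the variables of a polynomial on $V^{11}=\mathbb R^{d\times11p}$ as $x_1,\dots,x_9,y,z$.

A *feature* is a map $\alpha\mapsto F_\alpha\in\mathbb R[V^{11}]$ obtained from the constant $1$ and the maps $\alpha\mapsto\alpha_j(y)$ by finitely many sums, products and $O(d)$-equivariant linear operators on $\mathbb R[V^{11}]$. By induction, each feature is continuous and equivariant, and takes values in a finite-dimensional invariant subspace. Every fixed invariant polynomial is a feature, since multiplication by it is equivariant.

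**Lemma 3.** *Let $F$ be a feature that involves only the variable $y$, and let $K\subset\mathcal X$ be compact. Then $\alpha\mapsto F_\alpha|_{\mathrm{St}_q}$ is a uniform limit on $K$ of networks on $k$-frames.*

*Proof.* Let $\mathcal U$ be the set of uniform limits on $K$ of networks on $k$-frames with output on $\mathrm{St}_k$. By Fact 3, $\mathcal U$ contains every continuous equivariant affine map $\mathcal X\to C(\mathrm{St}_k)$ and is closed under point-wise composition with continuous functions. Approximating the identity by Fact 3 also lets us equalize depths and run networks in parallel. Hence applying a bounded equivariant linear map $C(\mathrm{St}_k)^m\to C(\mathrm{St}_k)$ to $m$ members of $\mathcal U$ gives a member of $\mathcal U$. Products can be written using squares, so $\mathcal U$ is an algebra.

For $M\in\mathbb R^{k\times11p}$ and a polynomial $P$ on $V^{11}$, define $P^M\in C(\mathrm{St}_k)$ by $P^M(Q)=P(QM)$. We show by induction that $\alpha\mapsto F_\alpha^M$ belongs to $\mathcal U$ for every feature $F$ and every $M$. The initial features, sums and products are covered above.

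For a linear operator $\Lambda$, let $E$ be a finite-dimensional invariant space containing the values of $F$. Since $k\ge\min(11p,d)$, every $d\times11p$ matrix has the form $QM$. So there are $M_1,\dots,M_m$ for which the equivariant map
$$E\to C(\mathrm{St}_k)^m,\qquad P\mapsto(P^{M_1},\dots,P^{M_m}),$$
is injective. It has a bounded equivariant left inverse: project orthogonally in $L^2$ onto its image, then invert. Thus $(\Lambda F_\alpha)^M$ is a bounded equivariant linear function of $F_\alpha^{M_1},\dots,F_\alpha^{M_m}$. This completes the induction. The same left inverse, followed by restriction to $\mathrm{St}_q$, supplies the last layer. ∎

For $\alpha\in\mathcal X$, let $\mathcal F_\alpha$ consist of the polynomials $\alpha_j$ together with the entries of $Y\mapsto Y^\top Y$. This family has countably many descriptors.

**Lemma 4.** *Each descriptor of $(\mathcal F_\alpha,X)$, viewed as a polynomial in $X$ that depends on $\alpha$, is a feature.*

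*Proof.* Let $\Delta_y$ be the Laplacian in $y$. Features are closed under
$$\Gamma(F,F')=\langle\nabla_yF,\nabla_yF'\rangle=\tfrac12\big(\Delta_y(FF')-F\Delta_yF'-F'\Delta_yF\big).$$
Call a $V$-valued polynomial $\varphi(X,z)$, depending on $\alpha$, *available* if $\langle\varphi,y\rangle$ is a feature. The $x_i$ and $z$ are available, and so are linear combinations of available maps. If $\varphi$ is available, the derivative $\partial_\varphi F=\Gamma(\langle\varphi,y\rangle,F)$ of a feature in the direction $\varphi$ is a feature.

Each $f\in\mathcal F_\alpha$ is homogeneous, say of degree $\ell$, and $f(y)$ is a feature. We have
$$\partial_\varphi^{\,\ell-1}f(y)=(\ell-1)!\,\langle\nabla f(\varphi),y\rangle,\qquad\partial_\psi\partial_\varphi^{\,\ell-2}f(y)=(\ell-2)!\,\langle H_f(\varphi)\psi,y\rangle,$$
for $\ell\ge1$ and $\ell\ge2$ respectively. In lower degrees the gradient or Hessian is zero. So $\nabla f(\varphi)$ and $H_f(\varphi)\psi$ are available whenever $\varphi$ and $\psi$ are. In particular, all terms are available, and so is $Bz$ for each product $B$ of Hessians in (3). It remains to note that
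$$\langle\varphi,\psi\rangle=\Gamma(\langle\varphi,y\rangle,\langle\psi,y\rangle),\qquad\operatorname{tr}B=\sum_i\partial_{y_i}\partial_{z_i}\langle Bz,y\rangle,$$
where $i$ runs over orthonormal coordinates of $V$, and that $f(0)$ is obtained by setting $y=0$. ∎

Let $\mathbb B\subset V$ be the closed ball of radius $\sqrt p$. For $Q\in\mathrm{St}_q$, let $\delta_{\alpha,Q}(X)$ be the sequence consisting of $\langle Q,x_1\rangle$ and all descriptors of $(\mathcal F_\alpha,X)$.

**Lemma 5.** *Let $X$ be uniform on $\mathbb B^9$. If $\delta_{\alpha,Q}(X)$ and $\delta_{\alpha',Q'}(X)$ have the same joint moments, then some $h\in O(d)$ satisfies $h\alpha=\alpha'$ and $hQ=Q'$.*

*Proof.* Both maps are continuous, with values in a countable product of compact intervals. Equal moments give equal laws, and hence equal supports. The supports are the images of $\mathbb B^9$. So for every $X\in\mathbb B^9$ there is $X'\in\mathbb B^9$ with $\delta_{\alpha,Q}(X)=\delta_{\alpha',Q'}(X')$, and conversely.

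The dimension of a gradient closure is the rank of the Gram matrix of the terms, so it is determined by the descriptors. Generic tuples are dense in $\mathbb B^9$. Hence the two families have the same maximal dimension, and $X'$ is generic whenever $X$ is.

For generic $X$, take $g\in O(V)$ from Theorem 2. It preserves $Y^\top Y$, so it commutes with right multiplication by symmetric $p\times p$ matrices. These generate all $p\times p$ matrices, so $g$ is left multiplication by some $h\in O(d)$. Then $(h\alpha)_j=\alpha'_j$ for every $j$. Therefore
$$h\alpha=\alpha',\qquad\langle Q,x_1\rangle=\langle Q',hx_1\rangle.$$
Now choose generic tuples in $\mathbb B^9$ with $x_1\to Q$, and pass to a subsequence along which $h$ converges. The limit satisfies $h\alpha=\alpha'$ and $\langle Q',hQ\rangle=\|Q\|^2$. Since $\|Q'\|=\|hQ\|=\|Q\|$, we get $hQ=Q'$. ∎

*Proof of Theorem 3.* Replacing the compact set $K$ by $O(d)K$, we may assume that it is invariant. Let $\mathcal A$ be the set of functions $(\alpha,Q)\mapsto F_\alpha(Q)$ on $K\times\mathrm{St}_q$, where $F$ is a feature involving only $y$. It is an algebra of continuous invariant functions that contains the constants.

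Integration over $X\in\mathbb B^9$ is an equivariant linear operator. So, by Lemma 4, $\mathcal A$ contains all joint moments of $\delta_{\alpha,Q}$. By Lemma 5, it separates the orbits of $K\times\mathrm{St}_q$. By the Stone–Weierstrass theorem, it is dense in the continuous invariant functions.

If $\Psi:\mathcal X\to C(\mathrm{St}_q)$ is continuous and equivariant, then $(\alpha,Q)\mapsto\Psi(\alpha)(Q)$ is such a function. Approximate it by an element of $\mathcal A$ and apply Lemma 3.

For the last claim, take $q=0$. Two inputs in different orbits are separated by an element of $\mathcal A$, and hence by any network sufficiently close to it. ∎

*Proof of Proposition 1.* Let $\phi:\Lambda^p\mathbb R^d\to C(\mathrm{St}_k)$ be linear and equivariant. The functional $\alpha\mapsto\phi(\alpha)(e_1,\dots,e_k)$ is invariant under changing the sign of any coordinate $i>k$. Each basis vector $e_{i_1}\wedge\dots\wedge e_{i_p}$ involves such a coordinate, so the functional is zero. By transitivity on frames, $\phi=0$. The first layer of the network is therefore constant. ∎

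### B.4 The Role of the Group

*Proof of Corollary 1.* Let $G$ be the stabilizer of $\beta\in\mathcal X'$. The space $\mathcal X\oplus\mathcal X'$ has order $p$. Given a compact $G$-invariant set $K\subset\mathcal X$, restrict the algebra $\mathcal A$ of this larger input space to $K\times\{\beta\}\times\mathrm{St}_q$. By Lemma 5, it separates the $G$-orbits. The Stone–Weierstrass theorem and Lemma 3 then give approximating networks with input $(\alpha,\beta)$. With $\beta$ fixed, its contribution to the first layer is a $G$-invariant bias, so every layer is $G$-equivariant. ∎

## C Implications on Practical Models

*Proof of Corollary 2.* Apply Lemma 5 with $p=1$ and $q=0$. The additional polynomial $\|v\|^2$ in $\mathcal F_\alpha$ has gradient $2v$ and Hessian $2I$, so it adds no information to the descriptors. ∎
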